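# TWICE THE CURVATURE: THE SHARP RATE OF CONVERGENCE FOR UNIFORMLY CONVEX GRANULAR MEDIA EQUATIONS AND THEIR EULER SCHEMES

Claude

*Autonomous unpublished manuscript*

Consider the granular media equation with an even interaction potential whose Hessian is bounded below by $\lambda>0$ and grows at most polynomially. Its centered solutions are known to approach equilibrium like $e^{-\lambda t}$ in Wasserstein distance. We prove the rate $e^{-2\lambda t}$ when the initial law has a moment of order larger than four, and we show that four is the threshold. The constant depends on the potential only through $\lambda$. For exchangeable initial laws with the same moment condition, the rate also doubles for Malrieu's projected particle system and for its implicit Euler scheme, uniformly in the number of particles and for every step size. For compactly supported data, the exponent $2\lambda$ can be improved unless the potential is exactly quadratic, with curvature $\lambda$, in some direction. The main tool is a dimension-free Poincaré inequality for interacting particles started from a randomly relabelled configuration.

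*AMS subject classifications.* Primary 60J60; secondary 35K55, 60E15, 65C35, 82C22.

*Key words and phrases.* Granular media equation, interacting particle system, exchangeability, Poincaré inequality, Wasserstein contraction, implicit Euler scheme.

## 1. Introduction

This paper is about the speed of convergence to equilibrium for the granular media equation

$$\frac{\partial u}{\partial t}=\nabla\cdot[\nabla u+u\,\nabla W*u],\tag{1.1}$$

whose unknown $u_t$ is a probability measure on $\mathbb R^d$. Throughout, $W$ is a $C^2$ function such that

- **(A1)** $W$ is even;
- **(A2)** $\operatorname{Hess}W\ge\lambda I$ for some $\lambda>0$;
- **(A3)** $\operatorname{Hess}W$ has at most polynomial growth.

The mean of $u_t$ is conserved, and we take it to be zero. We write $\mathrm W_2(\mu,\nu)^2=\inf\mathbb E|X-Y|^2$, where the infimum is over all couplings of $\mu$ and $\nu$.

Carrillo, McCann and Villani [7, 8] and Malrieu [20] proved that $\mathrm W_2(u_t,u_\infty)=O(e^{-\lambda t})$, where $u_\infty$ is the centered equilibrium. In fact, any two centered solutions satisfy

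$$\mathrm W_2(u_t,v_t)\le e^{-\lambda t}\,\mathrm W_2(u_0,v_0).\tag{1.2}$$

The proof in [20] uses a system of $N\ge2$ particles projected on

$$\mathcal M=\Big\{y\in(\mathbb R^d)^N:\ \sum_{i=1}^Ny_i=0\Big\}.$$

With $\mathcal B$ a standard Brownian motion on $\mathcal M$, this system is

$$dY_t=\sqrt2\,d\mathcal B_t-\nabla U(Y_t)\,dt,\qquad U(y)=\frac1N\sum_{i<j}W(y_i-y_j).\tag{1.3}$$

Its implicit Euler scheme with step $\gamma>0$ is

$$Z_{n+1}=Z_n-\gamma\nabla U(Z_{n+1})+\sqrt{2\gamma}\,G_{n+1},\tag{1.4}$$

where the $G_n$ are independent standard Gaussian vectors of $\mathcal M$. The rate $\lambda$ comes from the curvature bound $\operatorname{Hess}U\ge\lambda$ on $\mathcal M$.

This bound controls every function of the labelled particles. But equation (1.1), like any Monte Carlo average, only sees symmetric functions of them. We therefore ask: *how fast does the projected system relax when the labels are forgotten?*

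The answer is that the rate doubles. The projection on $\mathcal M$, introduced to remove the directions of zero curvature, also removes every nonzero vector fixed by all permutations. The gradient of a symmetric function then has mean zero under any exchangeable law, and the noise contracts such a gradient as fast as the drift does.

We treat (1.3) and (1.4) together, with the following notation.

- For $\gamma=0$ and $t\ge0$, $P^0_t$ is the semigroup of (1.3) and $\varepsilon_t=e^{-\lambda t}$.
- For $\gamma>0$ and $t=n\gamma$, $P^\gamma_t$ is the $n$-step kernel of (1.4) and $\varepsilon_t=(1+\lambda\gamma)^{-n}$.

In both cases $\varepsilon_t$ is the classical contraction factor. The invariant law is denoted by $\mu^\gamma$, and we set

$$\lambda_\gamma=\lambda\Big(1+\frac{\lambda\gamma}2\Big),\qquad\tau_t=\frac{\varepsilon_t^{-2}-1}{\lambda_\gamma}.$$

For $x\in\mathcal M$, let $D(x)=\max_{i,j}|x_i-x_j|$, and let $\rho_x$ be the law of a uniformly random permutation of $(x_1,\dots,x_N)$. The convex set $\{x\in\mathcal M:D(x)\le D\}$ is denoted by $\mathcal M_D$. The Poincaré constant $c_P(\nu)$ is the least $c$ such that $\operatorname{Var}_\nu f\le c\int|\nabla f|^2d\nu$ for all $f\in C_b^1$.

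Section 2 recalls the results we use and studies the quadratic potential. In Section 3 we obtain the doubled rate for gradients when the initial law satisfies a Poincaré inequality. A given configuration of particles provides no such inequality, and the main difficulty is to create one whose constant does not grow with $N$. This is done in Section 4.

**THEOREM 1.1.** *For every $N\ge2$, $\gamma\ge0$, $t>0$ and $x\in\mathcal M$,*

$$c_P(\rho_xP_t^\gamma)\le\frac{1-\varepsilon_t^2}{\lambda_\gamma}\exp\Big(\frac{D(x)^2}{2\tau_t}\Big).$$

The measure $\rho_xP^\gamma_t$ is a mixture of up to $N!$ laws, whose starting points are typically at distance of order $\sqrt N$ from each other. The bound only involves the length of a single transposition.

In Section 5 we deduce that $\varepsilon_t$ may be replaced by $\varepsilon_t^2$ for exchangeable laws. For a probability measure $u$ on $\mathbb R^d$, put

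$$\Lambda(u)=\int_0^\infty r\,u(|x|>r)^{1/2}\,dr,\qquad C_\gamma(u)=2\sqrt{d/\lambda_\gamma}+3\sqrt{\lambda_\gamma}\,\Lambda(u).$$

These quantities are finite if $u$ has a moment of order $p>4$.

**THEOREM 1.2.** *Let $N\ge2$ and $\gamma\ge0$, and let $\rho,\rho'$ be exchangeable laws on $\mathcal M$.*

1. *If $\rho$ and $\rho'$ are carried by $\mathcal M_D$, then*
$$\mathrm W_2(\rho P^\gamma_t,\rho'P^\gamma_t)\le\sqrt2\,\max\big(1,\sqrt{\lambda_\gamma}\,D\big)\,\varepsilon_t^2\,\mathrm W_2(\rho,\rho').$$
2. *If the one-particle marginal $\rho^{(1)}$ satisfies $\Lambda(\rho^{(1)})<\infty$, then*
$$\mathrm W_2(\rho P^\gamma_t,\mu^\gamma)\le\sqrt N\,C_\gamma(\rho^{(1)})\,\varepsilon_t^2.$$

Section 6 transfers these bounds to the nonlinear equation.

**THEOREM 1.3.** *Let $u_t$ and $v_t$ be centered solutions of* (1.1).

1. *If the supports of $u_0$ and $v_0$ each have diameter at most $D$, then*
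$$\mathrm W_2(u_t,v_t)\le\sqrt2\,\max\big(1,\sqrt\lambda\,D\big)\,e^{-2\lambda t}\,\mathrm W_2(u_0,v_0).$$
2. *If $\Lambda(u_0)<\infty$, in particular if $u_0$ has a moment of order $p>4$, then*
$$\mathrm W_2(u_t,u_\infty)\le\Big(2\sqrt{d/\lambda}+3\sqrt\lambda\,\Lambda(u_0)\Big)e^{-2\lambda t}.$$
3. *If $u_0$ has a moment of order $p\in(2,4)$, then $\mathrm W_2(u_t,u_\infty)=O(e^{-p\lambda t/2})$. For $p=4$, the bound is $O(te^{-2\lambda t})$.*

The quadratic potential shows that none of these exponents can be increased, and that the linear dependence on $D$ is necessary. We do not know whether the factor $t$ can always be removed when $p=4$.

Section 7 identifies the potentials for which the exponent $2\lambda$ is attained. Let

$$E=\{a\in\mathbb R^d:\ \operatorname{Hess}W(z)\,a=\lambda a\ \text{ for all }z\}.$$

**THEOREM 1.4.**

1. *If $E$ contains a unit vector $a$, then $\liminf_{t\to\infty}e^{2\lambda t}\mathrm W_2(u_t,u_\infty)>0$ for every centered $u_0$ with finite second moment such that $\int(a\cdot x)^2du_0\ne1/\lambda$.*
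2. *If $E=\{0\}$, there is $\delta=\delta(W)>0$ with the following property. For every $D$ there is $C=C(W,D)$ such that*
$$\mathrm W_2(\rho P^0_t,\mu^0)\le C\sqrt N\,e^{-(2\lambda+\delta)t},\qquad\mathrm W_2(u_t,u_\infty)\le Ce^{-(2\lambda+\delta)t},$$
*for all $N\ge2$, all exchangeable $\rho$ carried by $\mathcal M_D$, and all centered $u_0$ whose support has diameter at most $D$.*

Finally, Section 8 gives Gaussian confidence intervals for the scheme, in which the error due to the initial condition decays at the doubled rate.

**REMARK 1.5.** To our knowledge, the doubled rate was available in two settings.

The first is that of an affine drift, where solutions are Gaussian convolutions. Fathi, Indrei and Ledoux [13] obtain it for the Fisher information along the Ornstein–Uhlenbeck flow, started from a centered law with a Poincaré inequality. Section 3 follows their idea. Chen and Niles-Weed [10] give exact Wasserstein asymptotics for Gaussian smoothing. Kim, Park and Shim [16] obtain sharp rates for a family of nonlinear equations with affine drift, where a fourth moment is enough.

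The second is the $L^2$ theory at equilibrium. Cordero-Erausquin, Fradelizi and Maurey [12] show that the Poincaré bound $1/\lambda$ for a measure with curvature $\lambda$ improves to $1/(2\lambda)$ on functions whose gradient has mean zero. This applies to symmetric functions under $\mu^0$. However, the $\chi^2$ divergence from $\mu^0$ of a chaotic initial law is typically exponential in $N$, so the resulting decay estimate is lost as $N\to\infty$.

For general $W$, Bolley, Gentil and Guillin [6] showed that the diffusion contributes to the dissipation of $\mathrm W_2$. They use this to treat degenerately convex potentials such as $|x|^3$, which are not covered here. Their constants depend on $d$ and on $u_\infty$.

## 2. What the curvature bound misses

### 2.1. *Known results*

When $u_0$ is centered and has moments of all orders, $u_t$ is the law of the nonlinear process

$$d\overline X_t=\sqrt2\,dB_t-\nabla W*u_t(\overline X_t)\,dt;$$

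see [9, 20]. By (1.2), the flow extends continuously to all centered laws with a finite second moment, and this extension is what we call the solution. The equilibrium $u_\infty$ has a positive density, proportional to $e^{-W*u_\infty}$.

Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^N$ on $\mathcal M$.

**THEOREM 2.1** (Malrieu [20], Theorem 5.1; see also [9]). *Let $X^1,\dots,X^N$ be independent with a centered law $u_0$ having moments of all orders. The system* (1.3) *started from $\Pi(X^1,\dots,X^N)$ can be coupled with independent copies $\overline X^i$ of the nonlinear process so that*

$$\sup_{t\ge0}\mathbb E|Y^i_t-\overline X^i_t|^2\le C/N,$$

*where $C$ does not depend on $N$.*

Letting $t\to\infty$, we see that the two-particle marginal of $\mu^0$ converges in $\mathrm W_2$ to $u_\infty\otimes u_\infty$ as $N\to\infty$.

A coupling of two exchangeable laws $\nu,\nu'$ gives $N$ couplings of their one-particle marginals. Hence

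$$N\,\mathrm W_2(\nu^{(1)},\nu'^{(1)})^2\le\mathrm W_2(\nu,\nu')^2.\tag{2.1}$$

For $h\in\mathcal M$ we have

$$\langle\operatorname{Hess}U(y)h,h\rangle=\frac1N\sum_{i<j}\langle\operatorname{Hess}W(y_i-y_j)(h_i-h_j),h_i-h_j\rangle,\qquad\frac1N\sum_{i<j}|h_i-h_j|^2=|h|^2.\tag{2.2}$$

Thus $\operatorname{Hess}U\ge\lambda$ on $\mathcal M$. For $\gamma>0$, put

$$q=(1+\lambda\gamma)^{-1},\qquad\varphi=(\mathrm{Id}+\gamma\nabla U)^{-1}.$$

The map $\varphi:\mathcal M\to\mathcal M$ is $C^1$, is $q$-Lipschitz and commutes with permutations. The kernel of the scheme is

$$Kf(x)=\mathbb Ef\big(\varphi(x+\sqrt{2\gamma}\,G)\big).$$

By synchronous coupling, $P_t^\gamma$ contracts $\mathrm W_2$ by the factor $\varepsilon_t$ for every $\gamma\ge0$. So $\mu^\gamma$ is the $\mathrm W_2$-limit of $\delta_0P^\gamma_t$, and it is exchangeable.

We shall prove our estimates for $\gamma>0$ and then let $\gamma\to0$ with $N$ fixed. The drift $-\nabla U$ is $C^1$ and one-sided Lipschitz, with a derivative of polynomial growth. Under these conditions, the implicit scheme converges to the diffusion in mean square, uniformly on bounded time intervals, for initial data with moments of all orders [15, Section 5]. Consequently, for every $\rho$ with a finite second moment,

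$$\lim_{n\to\infty}\mathrm W_2(\rho P_t^{t/n},\rho P_t^0)=0,\qquad\lim_{\gamma\to0}\mathrm W_2(\mu^\gamma,\mu^0)=0.\tag{2.3}$$

The first limit follows by approximating $\rho$ and using the contraction. For the second, take $n=\lceil1/\gamma\rceil$ in the inequality $(1-q^n)\mathrm W_2(\mu^\gamma,\mu^0)\le\mathrm W_2(\mu^0K^n,\mu^0)$.

### 2.2. *The quadratic potential*

Let $W(x)=|x|^2/2$, so that $\lambda=1$. Then $u_t$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$, where $X\sim u_0$ and $G$ is an independent standard Gaussian vector. This example gives the optimality statements of the introduction.

*The exponent.* The measures $\delta_0P_t^\gamma$ and $\mu^\gamma$ are centered Gaussian laws on $\mathcal M$, with variances $(1-\varepsilon_t^2)/\lambda_\gamma$ and $1/\lambda_\gamma$. Therefore

$$\mathrm W_2(\delta_0P^\gamma_t,\mu^\gamma)=\Big(1-\sqrt{1-\varepsilon_t^2}\Big)\sqrt{\frac{d(N-1)}{\lambda_\gamma}}\ge\frac{\varepsilon_t^2}2\sqrt{\frac{d(N-1)}{\lambda_\gamma}}.$$

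In the same way, $\mathrm W_2(u_t,u_\infty)\ge\frac12\sqrt d\,e^{-2t}$ when $u_0=\delta_0$.

*The diameter.* Take $d=1$, $u_0=\frac12(\delta_R+\delta_{-R})$ and $v_0=\delta_0$. Comparing second moments gives

$$\frac{\mathrm W_2(u_t,v_t)}{\mathrm W_2(u_0,v_0)}\ge\frac{\sqrt{1-e^{-2t}+R^2e^{-2t}}-\sqrt{1-e^{-2t}}}R.$$

As $t\to\infty$, the right-hand side is equivalent to $Re^{-2t}/2$. So the constant in Theorem 1.3(1) must grow linearly with $D$. As $R\to\infty$ with $t$ fixed, it tends to $e^{-t}$. So (1.2) is optimal as an inequality over all pairs of initial data.

*The moments.* Let $u_0$ be even with $u_0(|x|>r)=r^{-p'}$ for $r\ge1$, where $2<p<p'<4$. It has a moment of order $p$. The function $\psi(x)=(|x|-t)_+$ is convex and 1-Lipschitz. By Jensen's inequality, for large $t$,

$$\mathrm W_2(u_t,u_\infty)\ge\|\psi(e^{-t}X)\|_2-\|\psi(G)\|_2\ge t\,(2te^t)^{-p'/2}-O(e^{-t^2/8}).$$

Since $p'$ may be arbitrarily close to $p$, the exponent $p\lambda/2$ in Theorem 1.3(3) cannot be increased.

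## 3. Gradient bounds for symmetric functions

### 3.1. *A change of scale*

Write $H_\sigma f(x)=\mathbb Ef(x+\sqrt\sigma\,G)$, with $G$ a standard Gaussian vector of $\mathcal M$.

**DEFINITION 3.1.** A *chain of variance $\tau$* is a Markov kernel $Q=Q_1\cdots Q_n$ on $\mathcal M$ with $Q_kf=H_{\sigma_k}(f\circ\varphi_k)$. Here $\sigma_k>0$, $\sum_k\sigma_k=\tau$, and the maps $\varphi_k:\mathcal M\to\mathcal M$ are $C^1$, are 1-Lipschitz and commute with permutations.

A chain preserves $C_b^1$, symmetric functions and exchangeable laws. By Jensen's inequality,

$$|\nabla Qf|^2\le Q|\nabla f|^2.\tag{3.1}$$

For any $\tau'\in(0,\tau)$, it factors as $Q=Q'Q''$, where $Q'$ and $Q''$ are chains of variances $\tau'$ and $\tau-\tau'$. Indeed, we may cut one Gaussian step in two and insert the identity map.

The rescaled scheme $q^{-k}Z_k$ is a chain, with

$$\varphi_k(z)=q^{-k}\varphi(q^{k-1}z),\qquad\sigma_k=2\gamma q^{-2(k-1)}.$$

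Since $q^{-2}-1=2\gamma\lambda_\gamma$, its variance at time $t=n\gamma$ is $\tau_t$. Thus, for $\gamma>0$,

$$P_t^\gamma f=Q\big[f(\varepsilon_t\,\cdot)\big]\quad\text{for a chain $Q$ of variance }\tau_t.\tag{3.2}$$

### 3.2. *The contribution of the noise*

The variance of a vector field is the sum of the variances of its coordinates. The next lemma is known. Its second part is the $\chi^2$ data processing inequality for the heat flow; see [11, 18].

**LEMMA 3.2.** *Suppose that $c_P(\rho)\le c$.*

1. *If $Q$ is a chain of variance $\tau$, then $c_P(\rho Q)\le c+\tau$.*
2. *For every bounded measurable vector field $w$,*
$$\int|H_\sigma w|^2d\rho\le\int|w|^2d(\rho H_\sigma)-\frac\sigma{c+\sigma}\operatorname{Var}_{\rho H_\sigma}w.$$

PROOF. For a bounded function $g$,

$$\operatorname{Var}_{\rho H_\sigma}g=\operatorname{Var}_\rho(H_\sigma g)+\int\big[H_\sigma g^2-(H_\sigma g)^2\big]d\rho.\tag{3.3}$$

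The Poincaré inequalities for $\rho$ and for the Gaussian law give $c_P(\rho H_\sigma)\le c+\sigma$. A 1-Lipschitz map does not increase $c_P$, and the first part follows.

Next, $\nabla H_\sigma g(x)=\sigma^{-1/2}\mathbb E[G\,g(x+\sqrt\sigma G)]$. Bessel's inequality gives

$$\sigma|\nabla H_\sigma g|^2\le H_\sigma g^2-(H_\sigma g)^2.$$

Together with the Poincaré inequality for $\rho$ and (3.3), this yields

$$\operatorname{Var}_\rho(H_\sigma g)\le\frac c{c+\sigma}\operatorname{Var}_{\rho H_\sigma}g.$$

Add the square of the common mean to both sides and sum over the coordinates of $w$. □

In particular, $c_P(\delta_0P^\gamma_t)\le\varepsilon_t^2\tau_t\le1/\lambda_\gamma$ for $\gamma>0$. An exchangeable law on $\mathcal M$ has mean zero, so letting $t\to\infty$ gives

$$c_P(\mu^\gamma)\le\frac1{\lambda_\gamma},\qquad\int|y|^2d\mu^\gamma\le\frac{Nd}{\lambda_\gamma}.\tag{3.4}$$

**PROPOSITION 3.3.** *Let $\rho$ be exchangeable with $c_P(\rho)\le c$, and let $Q$ be a chain of variance $\tau$. For every symmetric $f\in C_b^1$,*

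$$\int|\nabla Qf|^2d\rho\le\frac c{c+\tau}\int|\nabla f|^2d(\rho Q).$$

PROOF. Consider first a single step, and put $w=\nabla(f\circ\varphi_1)$. The function $f\circ\varphi_1$ is symmetric and the law $\rho H_{\sigma_1}$ is exchangeable. So the mean of $w$ under this law is a vector of $\mathcal M$ fixed by all permutations, and it is therefore zero.

Since $\nabla Q_1f=H_{\sigma_1}w$ and $|w|\le|\nabla f|\circ\varphi_1$, Lemma 3.2(2) gives the claim with the factor $c/(c+\sigma_1)$.

In general, put $s_k=\sigma_1+\dots+\sigma_k$. By Lemma 3.2(1), the $k$th step contributes the factor $(c+s_{k-1})/(c+s_k)$. The product of these factors is $c/(c+\tau)$. □

## 4. A Poincaré inequality for shuffled configurations

The usual Poincaré bounds for mixtures [4] involve the $\chi^2$ divergence between two arbitrary components. For $\rho_xQ$, this can be exponential in $N$. Han and Niles-Weed [14] prove dimension-free $\chi^2$ bounds between permutation mixtures and product measures, but their components have independent coordinates, which is not the case here.

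We shall compare each component only with the chain started from the point where two of its particles have been moved to their midpoint.

### 4.1. *Two nearby starting points*

The following estimate comes from the coupling of Arnaudon, Thalmaier and Wang [3]; see [1] for discrete time.

**LEMMA 4.1.** *Let $Q$ be a chain of variance $\tau$, and let $y,y'\in\mathcal M$. Then $\delta_{y'}Q$ has a density $\ell$ with respect to $\delta_yQ$, and*

$$\int\ell^2\,d(\delta_yQ)\le\exp\big(|y-y'|^2/\tau\big).$$

PROOF. Let $s_k=\sigma_1+\dots+\sigma_k$, $V_0=y$ and $V_0'=y'$. Define

$$V_k=\varphi_k(V_{k-1}+\sqrt{\sigma_k}\,G_k),\qquad V'_k=\varphi_k\big(V'_{k-1}+\sqrt{\sigma_k}\,(G_k+\xi_k)\big),$$

where

$$\xi_k=\frac{\sqrt{\sigma_k}}{\tau-s_{k-1}}\,(V_{k-1}-V'_{k-1}).$$

By induction, $|V_k-V'_k|\le(\tau-s_k)|y-y'|/\tau$. Hence $V_n=V'_n$ and $\sum_k|\xi_k|^2\le|y-y'|^2/\tau$.

The sequence $(\xi_k)$ is predictable. Under the probability with density

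$$R=\exp\Big(-\sum_k\xi_k\cdot G_k-\frac12\sum_k|\xi_k|^2\Big),$$

the vectors $G_k+\xi_k$ are therefore independent standard Gaussians. It follows that $Qg(y')=\mathbb E[R\,g(V_n)]$ for bounded $g$, that is, $\ell(V_n)=\mathbb E[R\mid V_n]$. Finally, $R^2$ is the product of $\exp(\sum_k|\xi_k|^2)$ and the terminal value of an exponential martingale with mean one. □

### 4.2. *One transposition is enough*

**PROPOSITION 4.2.** *For every chain $Q$ of variance $\tau$ and every $x\in\mathcal M$,*

$$c_P(\rho_xQ)\le\tau\exp\Big(\frac{D(x)^2}{2\tau}\Big).$$

PROOF. For $x=0$ this is Lemma 3.2(1), so let $x\ne0$. Put $\nu=\rho_xQ$ and $L=\exp(D(x)^2/(2\tau))$, and let $\mathcal O$ be the orbit of $x$ under permutations. Define

$$T:L^2(\nu)\to L^2(\rho_x),\qquad Tg=(Qg)|_{\mathcal O}.$$

The operator $T$ and its adjoint preserve constants and means, and they commute with permutations.

*Odd functions.* Suppose that $g\in L^2(\nu)$ satisfies $g\circ\omega=-g$ for a transposition $\omega=(i\,j)$. For $y\in\mathcal O$, let $y'=(y+\omega y)/2$. Then

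$$|y-y'|^2=\tfrac12|y_i-y_j|^2\le\tfrac12D(x)^2.$$

By Lemma 4.1, $g$ is integrable under $\delta_{y'}Q$. This law is invariant under $\omega$, because $\omega y'=y'$. Hence $Qg(y')=0$, and

$$(Qg(y))^2=\operatorname{Cov}_{\delta_yQ}(g,\ell)^2\le(L-1)\big[Q(g^2)(y)-(Qg(y))^2\big].$$

Rearranging and averaging over $y\in\mathcal O$, we get

$$\|Tg\|^2\le(1-L^{-1})\|g\|^2.\tag{4.1}$$

*Functions with mean zero.* Let $\theta$ be the squared norm of $T$ on functions with mean zero, and suppose that $\theta>0$. The space $L^2(\rho_x)$ is finite-dimensional, so $TT^*h=\theta h$ for some nonzero $h$ with mean zero.

Transpositions generate a group that acts transitively on $\mathcal O$, and $h$ is not constant. Hence $h'=h-h\circ\omega$ is nonzero for some transposition $\omega$. This function is odd under $\omega$ and satisfies $TT^*h'=\theta h'$. Then $g=T^*h'$ is also odd under $\omega$, and

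$$\|g\|^2=\theta\|h'\|^2,\qquad\|Tg\|^2=\theta^2\|h'\|^2.$$

By (4.1), $\theta\le1-L^{-1}$.

*Conclusion.* For $f\in C^1_b$, using $c_P(\delta_yQ)\le\tau$,

$$\operatorname{Var}_\nu f=\operatorname{Var}_{\rho_x}(Tf)+\int\operatorname{Var}_{\delta_yQ}f\,d\rho_x(y)\le(1-L^{-1})\operatorname{Var}_\nu f+\tau\int|\nabla f|^2d\nu.$$

This is the announced inequality. □

**REMARK 4.3.** Reducing a spectral estimate to eigenfunctions that are odd under a reflection is an idea of Klartag [17], developed by Barthe and Cordero-Erausquin [5] for log-concave measures. Here $\nu$ need not be log-concave. Invariant eigenfunctions are excluded because the group acts transitively on the orbit.

PROOF OF THEOREM 1.1. For $\gamma>0$, combine Proposition 4.2 with (3.2) and the identity $\varepsilon_t^2\tau_t=(1-\varepsilon_t^2)/\lambda_\gamma$. The Poincaré inequality passes to weak limits, so (2.3) gives the case $\gamma=0$. □

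### 4.3. *A pointwise commutation relation*

**PROPOSITION 4.4.** *For every chain $Q$ of variance $\tau$, every symmetric $f\in C_b^1$ and every $x\in\mathcal M$,*

$$|\nabla Qf(x)|^2\le\frac{2D(x)^2}{D(x)^2+\tau}\,Q|\nabla f|^2(x).$$

PROOF. Write $D=D(x)$. If $D=0$, then $x=0$, and the gradient of a symmetric function vanishes there. If $\tau\le D^2$, the claim follows from (3.1).

Otherwise, write $Q=Q'Q''$ with $Q'$ of variance $\tau'=D^2/2$. Proposition 4.2 gives $c_P(\rho_xQ')\le e\tau'$. The functions $|\nabla Qf|^2$ and $Q|\nabla f|^2$ are constant on the orbit of $x$. Applying (3.1) to $Q'$ and Proposition 3.3 to $Q''$, we obtain

$$|\nabla Qf(x)|^2\le\int|\nabla Q''f|^2d(\rho_xQ')\le\frac{e\tau'}{e\tau'+\tau-\tau'}\,Q|\nabla f|^2(x).$$

The last fraction equals $eD^2/((e-1)D^2+2\tau)$, which is at most $2D^2/(D^2+\tau)$. □

By (3.2), for $\gamma>0$, $t>0$ and symmetric $f$,

$$|\nabla P^\gamma_tf|^2\le\kappa_t(D)^2\,P_t^\gamma|\nabla f|^2\quad\text{on }\mathcal M_D,\qquad\text{where}\quad\kappa_t(D)=\varepsilon_t\sqrt{\frac{2D^2}{D^2+\tau_t}}.\tag{4.2}$$

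Considering separately the cases $\lambda_\gamma D^2\le1$ and $\lambda_\gamma D^2>1$, we find

$$\kappa_t(D)\le\sqrt2\,\max\big(1,\sqrt{\lambda_\gamma}\,D\big)\,\varepsilon_t^2.\tag{4.3}$$

## 5. Long time behavior of the unlabelled particle system

### 5.1. *From gradients to transport*

We need a form of the duality between gradient and Wasserstein estimates [19] that uses only symmetric test functions.

**LEMMA 5.1.** *Let $P=K^n$. Let $(V_s)_{0\le s\le S}$ be a random Lipschitz curve in $\mathcal M$ whose starting point and Lipschitz constant are square integrable. Suppose that the law $\rho_s$ of $V_s$ is exchangeable and that, for a bounded measurable function $k$,*

$$\|\nabla Pf\|_{L^2(\rho_s)}\le k(s)\,\|\nabla f\|_{L^2(\rho_sP)}$$

*for all $s$ and all symmetric $f\in C_b^1$. Then*

$$\mathrm W_2(\rho_0P,\rho_SP)\le\int_0^Sk(s)\,\big(\mathbb E|\dot V_s|^2\big)^{1/2}ds.$$

PROOF. The curve $\nu_s=\rho_sP$ is Lipschitz for $\mathrm W_2$. By [2, Theorem 8.3.1], it solves a continuity equation $\partial_s\nu_s+\nabla\cdot(w_s\nu_s)=0$, where $w_s$ belongs for almost every $s$ to the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\nu_s)$. Moreover,

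$$\mathrm W_2(\nu_0,\nu_S)\le\int_0^S\|w_s\|_{L^2(\nu_s)}\,ds.$$

Let $f\in C_c^\infty$, and let $\bar f$ be its average over permutations. Since $\nu_s$ is exchangeable, $\int f\,d\nu_s=\mathbb E\,P\bar f(V_s)$ and $\|\nabla\bar f\|_{L^2(\nu_s)}\le\|\nabla f\|_{L^2(\nu_s)}$. Hence, for almost every $s$,

$$\int\nabla f\cdot w_s\,d\nu_s=\mathbb E\big[\nabla P\bar f(V_s)\cdot\dot V_s\big]\le k(s)\big(\mathbb E|\dot V_s|^2\big)^{1/2}\|\nabla f\|_{L^2(\nu_s)}.$$

Let $f$ range over a countable subset of $C_c^\infty$ that is dense for the $C^1$ norm. We obtain $\|w_s\|_{L^2(\nu_s)}\le k(s)(\mathbb E|\dot V_s|^2)^{1/2}$ for almost every $s$. □

### 5.2. *Contraction and convergence*

**PROPOSITION 5.2.** *Let $X$ be a square integrable exchangeable random vector of $(\mathbb R^d)^N$, and let $\rho$ be the law of $\Pi X$. For $\gamma\ge0$ and $t>0$,*

$$\frac{\mathrm W_2(\rho P_t^\gamma,\mu^\gamma)}{\sqrt N}\le\varepsilon_t^2\sqrt{\frac d{\lambda_\gamma}}+\int_0^\infty\kappa_t(2r)\,\mathbb P(|X^1|>r)^{1/2}\,dr.\tag{5.1}$$

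*The right-hand side is at most $C_\gamma(u)\,\varepsilon_t^2$, where $u$ is the law of $X^1$.*

PROOF. By (2.3), it suffices to prove the two estimates below for $\gamma>0$. We compare both $\mu^\gamma$ and $\rho P^\gamma_t$ with $\delta_0P_t^\gamma$.

First take $V_s=sZ$ for $0\le s\le1$, where $Z\sim\mu^\gamma$. By (3.4), the law of $V_s$ has Poincaré constant at most $1/\lambda_\gamma$. By Proposition 3.3 and (3.2), Lemma 5.1 applies with

$$k=\varepsilon_t(1+\lambda_\gamma\tau_t)^{-1/2}=\varepsilon_t^2.$$

This gives

$$\mathrm W_2(\delta_0P^\gamma_t,\mu^\gamma)\le\varepsilon_t^2\sqrt{Nd/\lambda_\gamma}.$$

Next, let $\pi_r$ be the projection of $\mathbb R^d$ on the centered ball of radius $r$, and take

$$V_r=\Pi(\pi_rX^1,\dots,\pi_rX^N),\qquad0\le r\le R.$$

Then $V_0=0$ and $V_r\in\mathcal M_{2r}$. For almost every $r$, we have $|\dot V_r|^2\le\#\{i:|X^i|>r\}$. Lemma 5.1 and (4.2) give

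$$\mathrm W_2\big(\delta_0P_t^\gamma,\mathcal L(V_R)P_t^\gamma\big)\le\sqrt N\int_0^R\kappa_t(2r)\,\mathbb P(|X^1|>r)^{1/2}\,dr.$$

Since $V_R\to\Pi X$ in $L^2$ as $R\to\infty$, we obtain (5.1).

Finally, $\max(1,z)=z+(1-z)_+$. By (4.3), the integral in (5.1) is therefore at most

$$\sqrt2\,\varepsilon_t^2\Big(2\sqrt{\lambda_\gamma}\,\Lambda(u)+\frac1{4\sqrt{\lambda_\gamma}}\Big),$$

which proves the last assertion. □

PROOF OF THEOREM 1.2. Let $t>0$. The second part is Proposition 5.2 with $X\sim\rho$.

For the first part, let $(Y,Y')$ be an optimal coupling of $\rho$ and $\rho'$. After applying the same independent uniform permutation to both vectors, we may assume that the pair is exchangeable. The curve $V_s=(1-s)Y+sY'$ stays in $\mathcal M_D$. Lemma 5.1, (4.2) and (4.3) give the result for $\gamma>0$, and (2.3) gives it for $\gamma=0$.

At $t=0$, the first part is trivial. The second follows from (3.4), (2.3) and the bound $(\mathbb E|X^1|^2)^{1/2}\le\sqrt{2\Lambda}\le\lambda_\gamma^{-1/2}+\lambda_\gamma^{1/2}\Lambda$, where $\Lambda=\Lambda(\rho^{(1)})$. □

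### 5.3. *Relative entropy*

The logarithmic Sobolev inequality used in [20] gives the rate $e^{-2\lambda t}$ for the relative entropy. This rate doubles too.

**COROLLARY 5.3.** *If $\rho$ is exchangeable and $\Lambda(\rho^{(1)})<\infty$, then for $t\ge1/\lambda$,*

$$\operatorname{Ent}(\rho P^0_t\mid\mu^0)\le9\lambda N\,C_0(\rho^{(1)})^2\,e^{-4\lambda t}.$$

PROOF. By Lemma 4.1, (3.2) and Jensen's inequality, $\operatorname{Ent}(\delta_{y'}P^\gamma_s\mid\delta_yP^\gamma_s)\le|y-y'|^2/\tau_s$ for $\gamma>0$. By lower semicontinuity this also holds for $\gamma=0$. Joint convexity of the relative entropy then gives

$$\operatorname{Ent}(\rho P_t^0\mid\mu^0)\le\mathrm W_2(\rho P^0_{t-s},\mu^0)^2/\tau_s.$$

Take $s=1/\lambda$, apply Theorem 1.2 and use $e^4/(e^2-1)<9$. □

**REMARK 5.4.** The unlabelled configuration has the same law whether the system starts from $x$ or from $\rho_x$. Suppose that $\Lambda$ is bounded, uniformly in $N$, on the initial empirical measures. By Pinsker's inequality, the unlabelled configuration is then close to equilibrium in total variation at time $(\log N)/(4\lambda)+O(1)$. For the quadratic potential and $|x|^2$ of order $N$, the labelled system has mean $e^{-\lambda t}x$ and needs time $(\log N)/(2\lambda)$.

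## 6. The doubled rate for the nonlinear equation

PROOF OF THEOREM 1.3. For the first part, let $(X^i,X'^i)_{i\le N}$ be independent copies of an optimal coupling of $u_0$ and $v_0$. The laws $\rho$ and $\rho'$ of $\Pi X$ and $\Pi X'$ are exchangeable and carried by $\mathcal M_D$. They satisfy $\mathrm W_2(\rho,\rho')^2\le N\,\mathrm W_2(u_0,v_0)^2$. Apply Theorem 1.2(1) with $\gamma=0$, then (2.1), and let $N\to\infty$ using Theorem 2.1.

For the other parts, we first show that, for every centered $u_0$ with a finite second moment and every $t>0$,

$$\mathrm W_2(u_t,u_\infty)\le e^{-2\lambda t}\sqrt{\frac d\lambda}+\int_0^\infty\kappa_t(2r)\,u_0(|x|>r)^{1/2}\,dr,\tag{6.1}$$

where $\kappa_t$ is taken with $\gamma=0$.

Let $\xi^1,\xi^2,\dots$ be independent with law $u_0$, and put $X^i=\pi_R\xi^i$. Let $u^R_t$ be the solution started from the law of $X^1-\mathbb EX^1$. Subtracting a common vector from the $X^i$ does not change $\Pi X$. By Theorem 2.1, the one-particle marginal of the system started from $\Pi X$ thus converges to $u_t^R$.

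Since $\mathbb P(|X^1|>r)\le u_0(|x|>r)$, (5.1) and (2.1) bound $\mathrm W_2(u^R_t,u_\infty)$ by the right-hand side of (6.1). As $R\to\infty$, $u_0^R\to u_0$ in $\mathrm W_2$, and (1.2) gives (6.1).

The second part now follows from the last assertion of Proposition 5.2, and by continuity at $t=0$.

If $u_0$ has a moment of order $p$, the integral in (6.1) is at most

$$Ce^{-\lambda t}\int_0^\infty\min\big(1,r\tau_t^{-1/2}\big)\min\big(1,r^{-p/2}\big)\,dr.$$

As $t\to\infty$, the last integral is $O(\tau_t^{1/2-p/4})$ for $2<p<4$, and $O(\tau_t^{-1/2}\log\tau_t)$ for $p=4$. Since $\tau_t\sim e^{2\lambda t}/\lambda$, the third part follows. □

**REMARK 6.1.** Suppose that $W$ also satisfies the doubling condition of [2, Theorem 11.2.8]. Then $u_t$ is the gradient flow of the displacement convex free energy

$$\eta(u)=\int u\log u+\frac12\iint W(x-y)\,u(dx)\,u(dy),$$

and $\eta(u_{t+1})-\eta(u_\infty)\le\frac12\mathrm W_2(u_t,u_\infty)^2$. When $\Lambda(u_0)<\infty$, we obtain $\eta(u_t)-\eta(u_\infty)=O(e^{-4\lambda t})$. The rate given in [7] is $e^{-2\lambda t}$.

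## 7. The potentials with the slowest relaxation

PROOF OF THEOREM 1.4(1). Since $\nabla W(0)=0$, we have $a\cdot\nabla W(z)=\lambda\,a\cdot z$ for all $z$. Thus $a\cdot\overline X_t$ is an Ornstein–Uhlenbeck process, and $m_t=\int(a\cdot x)^2du_t$ satisfies

$$m_t-\frac1\lambda=e^{-2\lambda t}\Big(m_0-\frac1\lambda\Big).$$

By continuity, this holds for all centered data with a finite second moment. It remains to note that $\mathrm W_2(u_t,u_\infty)\ge|\sqrt{m_t}-\lambda^{-1/2}|$. □

When $E=\{0\}$, the curvature may still equal $\lambda$ on large regions, but it exceeds $\lambda$ on average. We show that this brings the Poincaré constant strictly below $1/\lambda$ along the flow.

PROOF OF THEOREM 1.4(2).

*Step 1. Average curvature.* The matrices $\operatorname{Hess}W(z)-\lambda I$ are nonnegative, and finitely many of them already have kernels with trivial intersection. Choose a continuous, compactly supported function $\chi:\mathbb R^d\to[0,1]$ that is positive at the corresponding points and so small that

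$$b:=\chi\,(\operatorname{Hess}W-\lambda I)\le\frac\lambda3I.$$

The integral of $b$ against any probability measure with full support is positive definite.

The law of $y_1-y_2$ under $\mu^0$ has full support for each $N$. As $N\to\infty$, it converges to the law of the difference of two independent variables with law $u_\infty$, which also has full support. So there is $\beta\in(0,\lambda/6]$ such that

$$\int b(y_1-y_2)\,d\mu^0\ge2\beta I\qquad\text{for all }N\ge2.$$

Define a symmetric operator $\Gamma(y)$ on $\mathcal M$ by

$$\langle\Gamma(y)h,h\rangle=\frac1N\sum_{i<j}\langle b(y_i-y_j)(h_i-h_j),h_i-h_j\rangle.$$

By (2.2), $0\le\Gamma\le\lambda/3$ and $\Gamma\le\operatorname{Hess}U-\lambda$.

In an exchangeable optimal coupling, each particle carries a fraction $1/N$ of the cost. Since $b$ is bounded and uniformly continuous, there is $r_0>0$, independent of $N$, such that for exchangeable $\nu$,

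$$\mathrm W_2(\nu,\mu^0)\le2r_0\sqrt N\quad\Longrightarrow\quad\int b(y_1-y_2)\,d\nu\ge\beta I\quad\Longrightarrow\quad\int\Gamma\,d\nu\ge\beta.\tag{7.1}$$

*Step 2. An initial waiting time.* Fix $N$. By (2.3), we may take $\gamma>0$ so small that $\lambda\gamma\le1/2$ and $\mathrm W_2(\mu^\gamma,\mu^0)\le r_0\sqrt N$.

Let $\nu_0$ be either $\rho_x$ with $x\in\mathcal M_D$, or the law of $sZ$ with $Z\sim\mu^\gamma$ and $s\in[0,1]$. Put $\nu_k=\nu_0K^k$. We have $|x|\le D\sqrt N$ on $\mathcal M_D$, and $q\le2^{-\lambda\gamma}$. The classical contraction, Theorem 1.1, Lemma 3.2(1) and (3.4) give, for $k\ge1$,

$$\mathrm W_2(\nu_k,\mu^\gamma)\le2^{-\lambda\gamma k}\sqrt N\big(D+\sqrt{d/\lambda}\big),\qquad c_P(\nu_k)\le\frac1\lambda\exp\Big(\frac{D^2}{4\gamma k}\Big).$$

By (7.1), there is $T=T(W,D)$ such that

$$c_P(\nu_k)\le\frac2\lambda\quad\text{and}\quad\int\Gamma\,d\nu_k\ge\beta\qquad\text{whenever }k\gamma\ge T.\tag{7.2}$$

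*Step 3. A gain for all functions.* Let $k\gamma\ge T$, and let $f\in C_b^1$, not necessarily symmetric. Put $w=\nabla(f\circ\varphi)$. Its mean $m$, its variance and its $L^2$ norm are taken under $\nu_kH_{2\gamma}$, a measure that $\varphi$ maps to $\nu_{k+1}$.

From $\operatorname{Jac}\varphi=(I+\gamma\operatorname{Hess}U\circ\varphi)^{-1}$ we get

$$q\,(\nabla f)\circ\varphi=w+q\gamma\,(\operatorname{Hess}U\circ\varphi-\lambda)\,w.$$

Since $2q\ge1$ and $0\le\Gamma\le\lambda/3$, it follows that

$$q^2|\nabla f|^2\circ\varphi\ge|w|^2+\gamma\langle(\Gamma\circ\varphi)w,w\rangle\ge|w|^2+\frac\gamma2\langle(\Gamma\circ\varphi)m,m\rangle-\frac{\gamma\lambda}3|w-m|^2.$$

Integrating and using (7.2),

$$q^2\|\nabla f\|^2_{L^2(\nu_{k+1})}\ge\|w\|^2+\frac{\gamma\beta}2|m|^2-\frac{\gamma\lambda}3\operatorname{Var}w.$$

On the other hand, Lemma 3.2(2) with $c=2/\lambda$ and $\sigma=2\gamma$ gives

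$$\|w\|^2\ge\|\nabla Kf\|^2_{L^2(\nu_k)}+\frac{2\gamma\lambda}3\operatorname{Var}w.$$

Combining the last two inequalities, and using $\beta/2\le\lambda/3$, we find

$$q^2\|\nabla f\|^2_{L^2(\nu_{k+1})}\ge\|\nabla Kf\|^2_{L^2(\nu_k)}+\frac{\gamma\beta}2\|w\|^2\ge\Big(1+\frac{\gamma\beta}2\Big)\|\nabla Kf\|^2_{L^2(\nu_k)}.$$

Set $\delta=\beta/8$ and $\theta=(1+2\gamma(\lambda+2\delta))^{-1}$. We have shown that

$$\|\nabla Kf\|^2_{L^2(\nu_k)}\le\theta\,\|\nabla f\|^2_{L^2(\nu_{k+1})}.\tag{7.3}$$

*Step 4. A better Poincaré constant.* Let $n\ge k_0=\lceil T/\gamma\rceil$. Decompose

$$\operatorname{Var}_{\nu_n}f=\operatorname{Var}_{\nu_{k_0}}(K^{n-k_0}f)+\sum_{k=k_0}^{n-1}\int\operatorname{Var}_{\delta_yK}(K^{n-k-1}f)\,d\nu_k(y).$$

By (7.2), (7.3) and $c_P(\delta_yK)\le2\gamma$,

$$c_P(\nu_n)\le\frac2\lambda\theta^{n-k_0}+\frac{2\gamma}{1-\theta}=\frac2\lambda\theta^{n-k_0}+\frac1{\lambda+2\delta}+2\gamma.$$

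So there is $T'=T'(W,D)$ such that, for all small enough $\gamma$, we have $c_P(\nu_n)\le1/(\lambda+\delta)$ whenever $n\gamma\ge T'$.

*Step 5. Symmetric functions.* For symmetric $f$, apply Proposition 3.3 and (3.2) to each single step after time $T'$. Such a step multiplies the squared gradient norm by at most

$$\frac{q^2}{1+2\gamma(\lambda+\delta)}\le\frac1{1+2\gamma(2\lambda+\delta)}.$$

The earlier steps do not increase it. Hence

$$\|\nabla K^nf\|_{L^2(\nu_0)}\le\alpha_n\|\nabla f\|_{L^2(\nu_n)},\qquad\alpha_n=\big(1+2\gamma(2\lambda+\delta)\big)^{-(n-\lceil T'/\gamma\rceil)/2}.$$

For $\nu_0=\rho_x$, this is a pointwise bound at $x\in\mathcal M_D$. We may therefore apply Lemma 5.1 to the curves $sY$ with $Y\sim\rho$, and $sZ$ with $Z\sim\mu^\gamma$. We obtain

$$\mathrm W_2(\rho K^n,\mu^\gamma)\le\alpha_n\sqrt N\big(D+\sqrt{d/\lambda}\big).$$

Take $\gamma=t/n$ and let $n\to\infty$. Then $\alpha_n\to e^{-(2\lambda+\delta)(t-T')}$, and (2.3) gives the bound for the particle system. Neither $\delta$ nor $T'$ depends on $N$, so (2.1) and Theorem 2.1 give the bound for $u_t$. □

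## 8. Confidence intervals for the implicit Euler scheme

We end with the consequence for simulation. The initial configuration is arbitrary, and it does not have to be shuffled.

**COROLLARY 8.1.** *Let $\gamma>0$. Start the scheme* (1.4) *from $x\in\mathcal M$, and put $\hat u=\frac1N\sum_i\delta_{x_i}$. For every 1-Lipschitz function $f$ on $\mathbb R^d$, every $n\ge1$ and every $r\ge0$,*

$$\mathbb P\left(\Big|\frac1N\sum_{i=1}^Nf(Z_n^i)-\int f(y_1)\,d\mu^\gamma(y)\Big|\ge r+\frac{C_\gamma(\hat u)}{(1+\lambda\gamma)^{2n}}\right)\le2e^{-N\lambda_\gamma r^2/2}.$$

PROOF. The function $F(y)=\frac1N\sum_if(y_i)$ is symmetric and $N^{-1/2}$-Lipschitz. Therefore $\mathbb EF(Z_n)=\int F\,d(\rho_xK^n)$. Since $\rho_x^{(1)}=\hat u$, Theorem 1.2(2) gives

$$\Big|\mathbb EF(Z_n)-\int F\,d\mu^\gamma\Big|\le C_\gamma(\hat u)\,q^{2n}.$$

Moreover, $Z_n$ is a Lipschitz function of $(G_1,\dots,G_n)$, with squared Lipschitz constant at most $2\gamma\sum_{k\ge1}q^{2k}=1/\lambda_\gamma$. The Gaussian concentration inequality applied to $F(Z_n)$ completes the proof. □

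The interval is centered at the stationary mean of the scheme. The difference between this mean and $\int f\,du_\infty$ depends on $N$ and $\gamma$ but not on $n$, and we do not study it here. The improvement over [20, Theorem 1.5] concerns the term that depends on $n$: to leading order, half as many iterations bring it below a given small tolerance.
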